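# The Exact Rates of Collaborative Inference on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collaborative model of Biau, Bleakley and Cadre, $N$ agents estimate a mean by combining fresh observations with their neighbors' estimates through a fixed stochastic matrix. We place the agents on a line, allow links of length at most $r$, and determine how well the best bistochastic matrix can perform. For every fixed $r$, up to logarithmic factors, the time needed for all agents to approach the accuracy of the centralized mean is $N^{2r/(2r-1)}$. If only the average error over the agents matters, this time is $N^{1+4/(3\cdot 2^r)}$ for $r\ge2$. Symmetric matrices require a time of order $N^2$. More generally, we obtain the optimal rate at every sample size and for every $\ell^p$ average of the individual mean squared errors. The lower bounds hold for arbitrary bistochastic weights, and they are attained by an explicit network of nested bypasses.

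*Index Terms* — Collaborative estimation, band matrix, nonreversible Markov chain, collisions of random walks, lower bound.

*2020 Mathematics Subject Classification*: 62F12, 60J10, 68W15.

## 1 Introduction

When data arrive at many locations, it is natural to ask how soon local exchanges can make up for the absence of a central processor. Biau, Bleakley and Cadre (2016) study this question for the estimation of a mean. They prove that a network is asymptotically as accurate as the centralized estimate exactly when its communication matrix $A$ is irreducible, aperiodic and bistochastic. For symmetric $A$, they identify a coefficient $\mathscr S(A)$ that governs the waiting time. It is of order $N$ for Ramanujan graphs and of order $N^2$ for their two tridiagonal examples.

An expander cannot be built when the agents lie along a road or a cable and have a bounded transmission range $r$. With symmetric weights, the order $N^2$ then persists for every fixed $r$. Efficiency, however, only requires bistochasticity. The purpose of this article is to find exactly how much of the gap between $N^2$ and $N$ can be recovered by giving up symmetry.

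The quantity $\mathscr S(A)/N$ is known in control theory as the linear quadratic cost of consensus (Xiao, Boyd and Kim, 2007; Delvenne, Carli and Zampieri, 2009). Its linear growth in dimension one is established for translation-invariant systems, in continuous time, by Bamieh et al. (2012). Reversible chains are treated by Lovisari, Garin and Zampieri (2013) and Jadbabaie and Olshevsky (2019). Yonaiyama and Sato (2025) extend the resistance upper bound to nonreversible chains, but their lower bound requires the matrix to commute with its time reversal.

Asymmetry is also known to help in related problems. Diaconis, Holmes and Neal (2000) and Chen, Lovász and Pak (1999) accelerate mixing with opposite lanes that rarely exchange mass, and we borrow this idea for the outer layer of our construction. Lin, Fardad and Jovanović (2012) improve the coherence of vehicle formations with asymmetric gains, in a model where an end vehicle knows its absolute position. These results do not give the optimal rate over bistochastic band matrices.

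We determine this rate, up to logarithmic factors, for every fixed range and every $\ell^p$ average of the agents' errors. The answer depends strongly on $p$. For the least accurate agent, the exponent of $N$ exceeds $1$ by exactly $1/(2r-1)$. For finite $p$, it follows the same law as long as $r\le 2+p/2$, and then approaches $1$ geometrically. Beyond this threshold, it pays to make a small fraction of the agents less accurate for the benefit of the others.

Section 2 describes the model and Section 3 states the main theorems. Section 4 presents the inequality behind the lower bounds on the error, and Section 5 constructs the optimal networks. All proofs are in Section 6.

## 2 The model

At each time $t\ge1$, agent $i\in\{1,\dots,N\}$ observes $X_t^{(i)}$. These variables are i.i.d., with mean $\theta$ and variance $\sigma^2\in(0,\infty)$. The vector of estimates starts from $\hat{\boldsymbol\theta}_1=\mathbf X_1$ and evolves as
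$$\hat{\boldsymbol\theta}_{t+1}=\frac t{t+1}A\hat{\boldsymbol\theta}_t+\frac1{t+1}\mathbf X_{t+1}.$$
A matrix has *range $r$* if its $(x,y)$ entry vanishes whenever $|x-y|>r$. We denote by $\mathscr A_{N,r}$ the set of $N\times N$ bistochastic matrices of range $r$.

We write $\|\cdot\|$ for the Euclidean norm. For $v\in\mathbb R^n$, we set $[v]_p=(\frac1n\sum_x|v(x)|^p)^{1/p}$ and $[v]_\infty=\max_x|v(x)|$. Since $\hat{\boldsymbol\theta}_t=\frac1t\sum_{k<t}A^k\mathbf X_{t-k}$,
$$\mathbb E\big(\hat\theta_t^{(x)}-\theta\big)^2=\frac{\sigma^2}{t^2}Q_t(x),\qquad Q_t(x)=\sum_{k=0}^{t-1}\|A^k(x,\cdot)\|^2. \tag{2.1}$$
Thus $Q_t(x)\ge1$ is the expected number of collisions, before time $t$, of two independent walks started at $x$.

The centralized mean has error $\sigma^2/(Nt)$. Dividing it by the $\ell^p$ average of (2.1) gives the performance ratio
$$\tau_{t,p}(A)=\frac{t}{N[Q_t]_p}\le1.$$
The case $p=1$ is the ratio of Biau, Bleakley and Cadre, while $p=\infty$ gives the ratio of the least accurate agent. Finally, let
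$$s(x)=\sum_{k\ge0}\Big\|A^k(x,\cdot)-\frac1N\mathbf 1^\top\Big\|^2,\qquad \mathscr S_p(A)=N[s]_p.$$
These quantities are finite when the bistochastic matrix $A$ is irreducible and aperiodic. As $Q_t\le t/N+s$, we have
$$\frac1{\tau_{t,p}(A)}\le1+\frac{\mathscr S_p(A)}t. \tag{2.2}$$

If $A$ is also symmetric, with nontrivial eigenvalues $\gamma_2\ge\dots\ge\gamma_N$, then $\mathscr S_1(A)=\sum_{\ell\ge2}(1-\gamma_\ell^2)^{-1}=\mathscr S(A)$. A linear test vector gives $1-\gamma_2=\mathrm O(r^2/N^2)$, and $1/\tau_{t,1}(A)\ge1+\gamma_2^{2t}$. This is the $N^2$ barrier mentioned in the introduction.

## 3 Optimal convergence rates

Fix $r\ge1$ and $p\in[1,\infty]$. Define
$$e_0=0,\qquad e_{j+1}=e_j+1+\max(1,e_j/p),\qquad d=e_{r-1}+2. \tag{3.1}$$
Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and $p$ and may change from line to line.

**Theorem 3.1.** *For all $N,t\ge2$,*
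$$\frac{c}{(\log t)^{C}}\min\Big(1,\frac{t^{1-1/d}}N\Big)\le\max_{A\in\mathscr A_{N,r}}\tau_{t,p}(A)\le C(\log t)^C\,\frac{t^{1-1/d}}N.$$

In particular, no matrix in $\mathscr A_{N,r}$ is efficient much before time $N^{d/(d-1)}$. By (2.2), the next theorem provides a single matrix whose ratio is close to $1$ at all times beyond a polylogarithmic multiple of this threshold.

**Theorem 3.2.** *For all $N\ge2$,*
$$\frac{c}{(\log N)^{C}}\,N^{d/(d-1)}\le\inf_{A\in\mathscr A_{N,r}}\mathscr S_p(A)\le C(\log N)^C\,N^{d/(d-1)}.$$

We have $d=2r$ if and only if $p\ge2r-4$. Once $e_j\ge p$, each step of (3.1) multiplies $e_j+p$ by $1+1/p$. For $p=1$ and $r\ge2$, this gives $d=3\cdot2^{r-2}+1$. The first values of the exponent $d/(d-1)$ are as follows.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| $p=\infty$ | 2 | 4/3 | 6/5 | 8/7 | 10/9 |
| $p=2$ | 2 | 4/3 | 6/5 | 9/8 | 27/25 |
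| $p=1$ | 2 | 4/3 | 7/6 | 13/12 | 25/24 |

Theorem 3.1 also describes very long lines. When $N\ge t$, the best mean squared error that can be guaranteed to every agent is $\sigma^2t^{-2+1/(2r)}$, up to powers of $\log t$.

These statements concern the recursion of Section 2, with fixed nonnegative bistochastic weights. We make no claim about protocols with additional memory, and we do not determine the logarithmic factors.

## 4 Survival and collisions

The lower bound on the error is proved by induction on $r$. The induction deletes agents, which we also call *sites*, so it has to deal with *doubly substochastic* matrices $B$. These are the nonnegative square matrices whose row and column sums are at most $1$. Define $Q_T$ from $B$ as in (2.1), and let
$$M(T)=\mathbf 1^\top B^T\mathbf 1$$
be the mass that survives $T$ steps.

**Proposition 4.1.** *Let $p<\infty$. For every doubly substochastic matrix $B$ of range $r$ and every $T\ge2$,*
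$$M(T)\le C(\log T)^C\,T^{-p/e_r}\sum_xQ_T(x)^p.$$

Informally, walks that survive for a long time in a narrow band must collide often. The proof uses the maximum principle to select a set of sites, called a spine, along which a natural coordinate is monotone. Deleting the spine lowers the range by one, so the induction hypothesis controls the excursions away from it. Monotonicity then shows that these excursions control the dispersion of the whole walk.

## 5 Bypass networks

We now build networks that disperse the walk as quickly as possible. The mechanism is a family of detours of many different lengths. That broadly distributed delays cause anomalous dispersion is a familiar principle in statistical physics (Bouchaud and Georges, 1990). Here the detours must fit inside the band, and the agents placed on them must themselves be accurate enough.

Assume that $r\ge2$ and that $N$ is large. Set $K_2=K=N^{1/(d-1)}$ and, for $2\le m<r$,
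$$g_m=\begin{cases}K_m&\text{if }e_{r-m}>p,\\1&\text{otherwise,}\end{cases}\qquad K_{m+1}=K_mg_m^{1/p}.$$
Let $L_m=K_m^{e_{r+1-m}}$ for $2\le m\le r$. By (3.1),
$$L_2=N/K\ge K^2,\qquad L_m=K_m^2L_{m+1}/g_m\quad(m<r),\qquad L_r=K_r^2. \tag{5.1}$$

**Lanes.** Sites are pairs $(a,j)$, where $a$ is a column and $j$ is a lane. A column of *level* $m\le r$ contains lanes $1,\dots,m$. Links will join either two sites of the same column, or $(a,j)$ to $(a\pm1,j)$. In lexicographic order, the range is therefore $r$.

We specify the off-diagonal entries as a flow, with inflow equal to outflow and at most $1/2$ at every site. Completing the diagonal then gives a bistochastic matrix.

**Bypasses.** An *$m$-stretch* is an interval of at most $L_m$ columns in which lanes $1,\dots,m$ run side by side, each carrying a constant flow in one direction. To *bypass* lane $j$ over $\ell\ge2$ consecutive columns, add lane $m+1$ to these columns. Divert a fraction $1/(4r)$ of the flow of lane $j$ to the new lane in the upstream end column, and return it in the downstream end column. The $\ell-2$ inner columns form an $(m+1)$-stretch. A *block of size $\ell$* consists of $m$ consecutive bypasses of length $\ell$, one for each lane.

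**Filling a stretch.** An $r$-stretch is left as it is. For $m<r$, let $\ell^*$ be the largest power of two not exceeding $L_{m+1}$. Going from left to right, lay alternately a gap of $\lceil g_m\rceil$ unmodified columns and a block. The $i$th block has size $\min(2^{1+v(i)},\ell^*)$, where $2^{v(i)}$ is the largest power of two dividing $i$.

When a block does not fit, reduce it to the largest integer size that does, omit it if this size is less than $2$, and stop. Then fill all the new $(m+1)$-stretches by the same rule.

**Cells.** Take a filled $2$-stretch of $h$ columns, in which lane 1 carries flow $1/2$ to the right and lane 2 carries flow $1/2$ to the left. Follow it by its mirror image, with lanes 1 and 2 exchanged. The result is a *cell*, with $L=2h$ columns and $V(h)\in[4h,2rh]$ sites. It consists of two isomorphic one-way *pipes*, each with a single entrance and a single exit.

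Place $n=\lceil K\rceil$ cells in a row, where $h$ is the largest integer such that $nV(h)<N$. At each of the $n+1$ cell boundaries, called *junctions*, divide the flow of each arriving pipe equally among the one or two departing pipes. This defines an irreducible and aperiodic matrix $A'\in\mathscr A_{N',r}$, with $N'=nV(h)$.

**Proposition 5.1.** *We have $1\le N-N'\le CK$. For both $A'$ and its transpose, $[s]_p$ and the value of $s$ at the last site are at most $CK(\log N)^C$.*

The few remaining agents are attached in Section 6.5.

## 6 Proofs

We write $a\lesssim b$ for $a\le C(\log T)^Cb$. In Section 6.3, $T$ is replaced by $t$, and in Sections 6.4 and 6.5 by $N$. A *large logarithmic factor* is a number $C(\log T)^C$ with $C$ chosen large enough. We may assume that the parameter in question is large, since all statements are otherwise immediate.

### 6.1 Spines and passages

Let $p<\infty$ and let $B$ be doubly substochastic of range $r$. Every principal submatrix of $B$, with the induced order on its sites, has the same properties and a smaller $Q_T$.

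The weight $w$ of a path is the product of the entries of $B$ along it. We repeatedly use the following fact.

**(E)** The forward extensions of a given path, in any family where none prolongs another, have total weight at most that of the path. The same holds for backward extensions, because column sums are at most $1$.

Let $I$ be an interval of at least $r$ sites, and let $I^-$ and $I^+$ be the sets of sites to its left and to its right. Write $K_I$ for the $\ell^p$ average of $Q_T$ over $I$.

A *passage* is a path of at least two steps, with both ends outside $I$ and all other sites in $I$. Let $\phi^+$ be the total weight of the passages from $I^-$ to $I^+$, and $\phi^-$ that of the passages from $I^+$ to $I^-$. Both are at most $r$. A path that visits $I^-$ and later $I^+$ contains a passage of the first kind; we say that it *crosses $I$ rightwards*. By (E), the $T$-step paths containing a passage from a given family have total weight at most $T$ times that of the family.

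A *spine* is a set $S\subset I$ that meets every $r$ consecutive sites of $I$. The restriction $B'$ of $B$ to $I\setminus S$ has range $r-1$, and is empty when $r=1$. We denote its surviving mass by $M'$.

An *excursion* $\gamma$ is a path of $\ell_\gamma\ge1$ steps that meets $I$, has its ends $x_\gamma,y_\gamma$ outside $I\setminus S$, and has all its other sites in $I\setminus S$. Every passage splits into excursions at its visits to $S$. For an integer $\Delta\ge1$, set
$$\Phi(\ell)=\ell\min(\ell,\Delta),\qquad \Xi(\Delta)=\sum_\gamma w(\gamma)\Phi(\ell_\gamma).$$
Finally, let $q=\min(e_{r-1},p)$ and $\beta=q/e_{r-1}$, with $\beta=1$ when $r=1$. Then
$$e_r=(1+\beta+q)/\beta. \tag{6.1}$$

**Lemma 6.1.** *Suppose that $r=1$, or that Proposition 4.1 holds for range $r-1$. For every spine and every $\Delta\le T$,*
$$\Xi(\Delta)\lesssim|I|K_I^q\Delta^{1-\beta}.$$

*Proof.* One-step excursions have total weight at most $2|I|$, which settles the case $r=1$. An excursion contains $(\ell_\gamma-1-k)_+$ subpaths of $k$ steps inside $I\setminus S$. Hence (E) gives $\sum_\gamma w(\gamma)(\ell_\gamma-1-k)_+\le M'(k)$. Summing over $0\le k<\Delta$, we obtain
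$$\Xi(\Delta)\le2|I|+8\sum_{k<\Delta}M'(k).$$
We always have $M'(k)\le|I|$. For $k\ge2$, the hypothesis therefore yields
$$M'(k)\lesssim|I|\min\big(1,(K_I^{e_{r-1}}/k)^{p/e_{r-1}}\big)\le|I|K_I^qk^{-\beta}.$$
Summing over $k$ completes the proof. ∎

Our spines come from the maximum principle.

**Lemma 6.2.** *Let $P$ be a Markov kernel from $I'\subset I$ to $I^-\cup I'\cup I^+$, with steps of length at most $r$. Let $u$ vanish on $I^-$, equal its maximum on $I^+$, and satisfy $Pu\ge u$ on $I'$. Suppose that $u>0$ at one of the first $r$ sites of $I$, and that $I^+$ is accessible from every site of $I'$ where $u>0$. Then there is a spine $S\subset I'$ such that $u$ is nondecreasing on $I^-\cup S\cup I^+$.*

*Proof.* Let $S$ be the set of $x\in I'$ such that $u(x)>0$ and $u(x)\ge u(y)$ for all $y\in I'$ with $y\le x$. Given $r$ consecutive sites of $I$ ending at $a$, consider the maximum of $u$ over the sites of $I'$ up to $a$. It is positive. If a maximizer is at most $a-r$, all its successors are at most $a$, so they are maximizers too. Following a path to $I^+$, we find a maximizer in $(a-r,a]$. It belongs to $S$. ∎

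For such $u$ and $S$, write $\nabla_\gamma=u(y_\gamma)-u(x_\gamma)$. Cut $I^-\cup S\cup I^+$ into a left part $\mathcal L\supset I^-$ and a right part containing $I^+$. Let $z$ lie between the values of $u$ on the two parts. We say that $\gamma$ *straddles* the cut if its ends lie in different parts. Checking the four cases gives a discrete form of Tanaka's formula:
$$(u(y_\gamma)-z)\mathbf 1_{y_\gamma\in\mathcal L}-(u(x_\gamma)-z)\mathbf 1_{x_\gamma\in\mathcal L}=\nabla_\gamma\mathbf 1_{x_\gamma\in\mathcal L}-|u(y_\gamma)-z|\,\mathbf 1_{\gamma\text{ straddles}}. \tag{6.2}$$
The left-hand side telescopes along a passage. We first use this to limit two-way traffic.

**Lemma 6.3.** *Suppose that $\phi=\min(\phi^+,\phi^-)>0$. There is a spine such that, for every nonempty set $\mathcal C$ of cuts between consecutive sites of $I$,*
$$\phi\le\frac2{|\mathcal C|^2}\sum_\gamma w(\gamma)n_\gamma^2,$$
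*where $n_\gamma$ is the number of cuts in $\mathcal C$ straddled by $\gamma$.*

*Proof.* By reflection, assume that $\phi=\phi^+$. Multiply the weight of every passage ending in $I^-$ by $\phi^+/\phi^-$. Both directions now have weight $\phi$. Let $m(\gamma)$ be the total new weight of the passages, each counted as many times as it uses $\gamma$. By (E), $m(\gamma)\le w(\gamma)$.

Let $f_\pm(x)$ be the probability that the walk from $x$ leaves $I$ into $I^\pm$, with $f_\pm=\mathbf 1_{I^\pm}$ outside $I$. Set $F=f_++(\phi^+/\phi^-)f_-$ and, where $F>0$, $u=f_+/F$. This function is harmonic for the Doob transform $B(x,y)F(y)/F(x)$, so Lemma 6.2 supplies a spine.

The sum of $m(\gamma)\nabla_\gamma$ over the excursions starting at a given site of $S$ is zero. Over those starting in $I^-$ it is $\phi$, and over those starting in $I^+$ it is $-\phi$. Since both directions have the same weight, the telescoping terms in (6.2) cancel. Hence, at every cut,
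$$\phi=\sum_{\gamma\text{ straddles}}m(\gamma)|u(y_\gamma)-z|\le\sum_{\gamma\text{ straddles}}m(\gamma)|\nabla_\gamma|.$$
Telescoping $u^2$ in the same way gives
$$\sum_\gamma m(\gamma)\nabla_\gamma^2=-2\sum_\gamma m(\gamma)u(x_\gamma)\nabla_\gamma=2\phi.$$
Sum the first inequality over $\mathcal C$ and apply the Cauchy–Schwarz inequality. ∎

We turn to one-way traffic. Suppose that $\phi=\phi^+>0$, and draw a rightward passage $(Y_0,\dots,Y_\zeta)$ with probability $w/\phi$. Regarding $I^-$ and $I^+$ as single states, this is a Markov chain, given on $\{f_+>0\}$ by the Doob transform associated with $f_+$. Let $\mu=\mathbb E\zeta$, and let $u(x)$ be $\mu$ minus the expected remaining time from $x$. Then $u(Y_k)-k$, stopped at $\zeta$, is a martingale that starts at $0$ and ends at $\mu-\zeta$. Take the spine given by Lemma 6.2.

**Lemma 6.4.** *There is $\eta_0>0$, depending only on $r$, such that $\Xi(\Delta)\le\eta_0\phi\Delta^2$ implies $\mathbb E|\zeta-\mu|\le\Delta/\phi$.*

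*Proof.* Put $\delta=\Delta/\phi$. Let $m(\gamma)\le w(\gamma)/\phi$ be the expected number of uses of $\gamma$. List $I^-$, the sites of $S$, and $I^+$ in order as $o_0,\dots,o_{J+1}$. Set
$$u_j=u(o_j),\qquad\mu_j=\sum_{\gamma\text{ from }o_j}m(\gamma)\ell_\gamma,\qquad h_j=\sum_{i<j}\mu_i.$$
By the martingale property, $\mu_j=\sum_{\gamma\text{ from }o_j}m(\gamma)\nabla_\gamma$. Let $\rho_\gamma$ be $\ell_\gamma$ plus the sum of the $\mu_j$ over all $o_j$ between the ends of $\gamma$, ends included.

**Step 1: a moment bound for $\rho$.** Write $\gamma'\sim\gamma$ if $\gamma'$ starts within distance $r$ of a site visited by $\gamma$. Then
$$\phi\rho_\gamma\le r\ell_\gamma+\sum_{\gamma'\sim\gamma}w(\gamma')\ell_{\gamma'}.$$
By (E), the excursions, counted with their number of visits to a given site, have total weight at most $2$. For $\ell\ge\ell_\gamma$, the terms with $\ell_{\gamma'}\le\ell$ involve only sites within distance $3r\ell$ of $x_\gamma$. Their sum is therefore at most $C\ell$.

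Add the terms with $\ell_{\gamma'}>\ell_\gamma$ in order of increasing length, using $\Phi(b)-\Phi(a)\le2(b-a)\min(b,\Delta)$ for $a\le b$. This gives
$$\Phi(\phi\rho_\gamma)\le C\Phi(\ell_\gamma)+C\sum_{\gamma'\sim\gamma}w(\gamma')\Phi(\ell_{\gamma'}).$$
For fixed $\gamma'$, the excursions $\gamma$ with $\gamma'\sim\gamma$ have total weight at most $C$. Thus $\sum_\gamma w(\gamma)\Phi(\phi\rho_\gamma)\le C\,\Xi(\Delta)$.

Call $\gamma$ *short* if $\rho_\gamma\le\delta$, and *long* otherwise. With $\eta=C\eta_0$, we have shown that
$$\sum_{\text{short}}m(\gamma)\rho_\gamma^2\le\eta\delta^2,\qquad\sum_{\text{long}}m(\gamma)\rho_\gamma\le\eta\delta. \tag{6.3}$$

**Step 2: from $\rho$ to $\nabla$.** Let $(z,h)$ run along the staircase
$$(0,0),\ (u_0,h_1),\ (u_1,h_1),\ (u_1,h_2),\ \dots,\ (u_{J+1},h_{J+1})=(\mu,\mu),$$
spending one unit of a parameter on each segment. The horizontal segment at height $h_j$ corresponds to the cut between $o_{j-1}$ and $o_j$. On this segment, set $D_\gamma=|u(y_\gamma)-z|$ if $\gamma$ straddles the cut, and $D_\gamma=0$ otherwise. Set $D_\gamma=0$ at the initial point, and interpolate linearly on the vertical segments.

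Summing (6.2) with weights $m$ gives
$$h-z=\sum_\gamma m(\gamma)D_\gamma$$
on the horizontal segments, and hence everywhere. Let $D^*$ be the maximum of this nonnegative function. Then $|\nabla_\gamma|\le\rho_\gamma+D^*$. Each $D_\gamma$ vanishes at both ends of the staircase, lies between $0$ and $|\nabla_\gamma|$, and has total variation at most $2|\nabla_\gamma|$. Moreover,
$$\int D_\gamma\,\mathrm dz=\frac{\nabla_\gamma^2}2,\qquad\int D_\gamma\,\mathrm dh\le|\nabla_\gamma|\rho_\gamma.$$

Split $h-z=D_{\rm s}+D_{\rm l}$ into the contributions of short and long excursions, and put
$$E=\sum_{\text{short}}m(\gamma)\nabla_\gamma^2,\qquad R=\sum_{\text{long}}m(\gamma)|\nabla_\gamma|,\qquad H=\delta+D^*.$$
By (6.3), $R\le\eta H$. The function $D_{\rm l}$ is at most $R$ and has total variation at most $2R$.

Now integrate $D_{\rm s}$ against $\mathrm dz=\mathrm dh-\mathrm dD_{\rm s}-\mathrm dD_{\rm l}$. Doing so over the whole staircase, and then from an arbitrary point to its end, we obtain
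$$\frac E2\le\delta\sqrt{\eta E}+2D^*R,\qquad\frac{\max D_{\rm s}^2}2\le\frac E2+2D^*R.$$
Consequently $E\le12\eta H^2$ and $D^*\le(4\sqrt\eta+\eta)H$. For small $\eta_0$, it follows that $H\le2\delta$, whence $E\le48\eta\delta^2$ and $R\le2\eta\delta$.

**Step 3: conclusion.** The variable $\mu-\zeta$ is the sum of the martingale differences $\nabla_\gamma-\ell_\gamma$ over the successive excursions. Split each difference into its short and long parts, and center both conditionally. Bounding the first sum in $L^2$ and the second in $L^1$ gives
$$\mathbb E|\zeta-\mu|\le\sqrt E+\sqrt\eta\,\delta+2(R+\eta\delta),$$
which is at most $\delta$ for small $\eta_0$. ∎

We need one last elementary tool. For an integer $b\ge2$, let
$$f=\frac1b\sum_{k<b}B^k\mathbf 1,\qquad W=\{f\ge1/2\}.$$
Since $B^k\mathbf 1$ is nonincreasing in $k$,
$$\frac1b\le f\le1,\qquad f-\frac1b\le Bf\le f-\frac{1-f}b. \tag{6.4}$$

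### 6.2 Proof of Proposition 4.1

We argue by induction on $r$, so Lemma 6.1 is available. Let $n$ be the number of sites and $K=[Q_T]_p$. The first three steps prove that
$$M(T)\gtrsim n\quad\Longrightarrow\quad T\lesssim K^{e_r}. \tag{6.5}$$
Let $\Delta=\lceil\Lambda(TK^q)^{1/(1+\beta)}\rceil$, where $\Lambda$ is a large logarithmic factor. By (6.1), it is enough to show that $K\gtrsim T/\Delta$. We may therefore assume that $\Delta\le T$.

**Step 1: few paths turn around.** Divide the sites into consecutive segments of $\Delta$ sites, the last one possibly shorter. Apply Lemma 6.3 to a full segment $I$, with all its cuts. Since $n_\gamma^2\le r^2\Phi(\ell_\gamma)$, Lemma 6.1 gives
$$\min(\phi^+,\phi^-)\lesssim|I|K_I^q\Delta^{-1-\beta}.$$
Jensen's inequality gives $\sum_I|I|K_I^q\le nK^q$. Hence the $T$-step paths that cross some segment in both directions have weight $\lesssim n/\Lambda$. We discard them. For large $\Lambda$, the remaining paths have weight at least $M(T)/2$.

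**Step 2: choice of a window.** Consider a remaining path. Set aside the two leftmost and the two rightmost segments that it visits. The other visited segments form a union of $\mathrm O(\log T)$ dyadic intervals of segments. In one of these intervals, or in one of the segments set aside, the path spends at least $T_1=cT/\log T$ of the times $0,\dots,T-1$. Assign the path to this interval $J$, and let $\bar J$ be the union of $J$ and its adjacent segments.

Suppose that $J$ has more than one segment. The path then crosses $\bar J$, say rightwards, and crosses none of the segments of $\bar J$ leftwards. All its visits to $J$ thus occur after its last visit to the left of $\bar J$ and before its first visit to the right of $\bar J$. It therefore contains a rightward passage of $\bar J$ of duration at least $T_1$.

By the pigeonhole principle, we may fix the dyadic size of $J$ and, when it exceeds one segment, the direction, while retaining weight $\gtrsim n$. Let $m_J$ be the retained weight assigned to $J$. For a fixed size,
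$$\sum_J|\bar J|\big(1+K_{\bar J}^p/K^p\big)\le6n.$$
So for some $J$, with $I=\bar J$, we have $m_J\gtrsim|I|(1+K_I^p/K^p)$. On the other hand, (E) gives $m_JT_1\le T|J|$. Hence
$$m_J\gtrsim|I|,\qquad K_I\lesssim K, \tag{6.6}$$
with implied factors independent of $\Lambda$. For every set $\mathcal R$ of triples $(x,y,k)$ with $x,y\in I$ and $0\le k<T$, the Cauchy–Schwarz inequality now gives
$$\sum_{\mathcal R}B^k(x,y)\lesssim\big(|\mathcal R|\,|I|\,K\big)^{1/2}. \tag{6.7}$$

**Step 3: counting collisions.** Each path assigned to $J$ has at least $T_1^2/2$ pairs of times $j\le j'$ spent in $I$. By (E) and (6.7), applied to all triples,
$$m_JT_1^2\lesssim T\big(T|I|^3K\big)^{1/2}.$$
Thus $K\gtrsim T/|I|$. We are done unless $|I|\ge\Lambda'\Delta$, where $\Lambda'$ is another large logarithmic factor.

In that case $J$ has more than one segment, and we may assume that the direction is rightwards. The rightward passages of $I$ of duration at least $T_1$ have weight at least $m_J/T$. In particular, $\phi=\phi^+\gtrsim|I|/T$. By Lemma 6.1 and (6.6),
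$$\frac{\Xi(\Delta)}{\phi\Delta^2}\lesssim TK^q\Delta^{-1-\beta}\le\frac1\Lambda.$$
For large $\Lambda$, Lemma 6.4 yields $\mathbb E|\zeta-\mu|\le\delta=\Delta/\phi$.

If $\mu<T_1/2$, then $\Delta\ge\phi\,\mathbb E|\zeta-\mu|\ge m_JT_1/(2T)\gtrsim|I|$, which is impossible for large $\Lambda'$. So $\mu\ge T_1/2$. For large $\Lambda'$ we also have $1\le\delta\le T_1/8$.

By Doob's maximal inequality, with probability at least $1/2$, $|u(Y_j)-j|\le2\delta$ for all $j\le\zeta$. On this event $\zeta\ge T_1/4$, and every triple $(Y_j,Y_{j'},j'-j)$ with $1\le j\le j'<T_1/4$ belongs to
$$\mathcal R=\{(x,y,k):|u(y)-u(x)-k|\le4\delta\}.$$
This set has at most $9\delta|I|^2$ elements. By (E), a given triple occurs on average at most $B^k(x,y)/\phi$ times. Hence (6.7) gives $\phi T^2\lesssim(\delta|I|^3K)^{1/2}$, that is,
$$K\gtrsim\frac{\phi^3T^4}{\Delta|I|^3}\gtrsim\frac T\Delta.$$
This proves (6.5).

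**Step 4: the general case.** Since $Q_T\ge1$, we may assume that $M(T)>nT^{-p}$. Use (6.4) with $b=\lfloor T/((2p+4)\log T)\rfloor$. We have $Bf\le f$ everywhere and $Bf\le(1-1/b)f$ outside $W$.

From any site, the probability of surviving $T$ steps while taking at least $T/2$ of them from outside $W$ is therefore at most $b(1-1/b)^{T/2}\le T^{-p}/2$. By (E), the other $T$-step paths have total weight at most $2|W|$. Hence $|W|\ge M(T)/4$.

Let $k=\lceil\log_2(4T^p)\rceil$, $a_j=\frac12-\frac j{4k}$ and $U_j=\{f\ge a_j\}$. Since $|U_0|>2^{-k}n$, there is $j<k$ with $|U_{j+1}|\le2|U_j|$. Let $B_U$ be the restriction of $B$ to $U=U_{j+1}$. The function $g=(f-a_{j+1})_+$ is supported on $U$ and satisfies $B_Ug\ge g-1/b$ there. For $T'=\lfloor b/(8k)\rfloor$, it follows that $B_U^{T'}\mathbf 1\ge1/(8k)$ on $U_j$.

The surviving mass of $B_U$ at time $T'$ is thus at least $|U|/(16k)$. Applying (6.5) to $B_U$ and $T'\gtrsim T$, we conclude that
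$$\sum_xQ_T(x)^p\gtrsim|U|\,T^{p/e_r}\gtrsim M(T)\,T^{p/e_r}.\qquad∎$$

### 6.3 Proof of the upper bound in Theorem 3.1

Since $d=2r$ for all large $p$, and $[\cdot]_p\le[\cdot]_\infty$, we may assume that $p<\infty$. Let $A\in\mathscr A_{N,r}$, $K=[Q_t]_p$ and $e=e_{r-1}$. We must show that $t\lesssim K^{e+2}$.

Set $b=\lceil\Lambda K^e\rceil$, with $\Lambda$ a large logarithmic factor, and assume that $b\le t$, since otherwise we are done. Let $L=\lceil C_1\sqrt{tb}\,\rceil$, with $C_1$ a large constant. It suffices to prove that $K\ge ct/L$.

If $N<3L$, this follows from $K\ge t/N$. Otherwise, averaging gives three consecutive intervals of $L$ sites on whose union $\sum Q_t^p\le6LK^p$. Let $I$ be either of the outer two. We claim that
$$\phi^+=\phi^-\le Cb/L. \tag{6.8}$$

All states of a finite bistochastic chain are recurrent, for the chain and for its reversal. The passages starting in $I^-$ therefore have total weight equal to the flow out of $I^-$, and those ending in $I^-$ have total weight equal to the flow into $I^-$. These flows agree, so $\phi^+=\phi^-$.

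If this value is positive, take the spine of Lemma 6.3, and define $f$ and $W$ from $B'$ and $b$. On $W$ we have $(B')^{\lfloor b/4\rfloor}\mathbf 1\ge1/4$. For large $\Lambda$, Proposition 4.1 gives
$$|W|\le4M'(\lfloor b/4\rfloor)\le L/(8r).$$
When $r=1$, the set $W$ is empty. Let $\mathcal C$ consist of the cuts of $I$ that no step from $W$ can straddle. Then $|\mathcal C|\ge L/2$.

Let $Z_\gamma$ count the visits of $\gamma$ to $I\setminus(S\cup W)$, so that $n_\gamma\le r(Z_\gamma+1)$. By (6.4), $f-B'f$ is nonnegative, and at least $1/(2b)$ outside $W$. From any site, the $B'$-walk thus makes on average at most $2b$ visits outside $W$. Counting pairs of visits and using (E), we get $\sum_\gamma w(\gamma)Z_\gamma^2\le4bL$. Since also $\sum_\gamma w(\gamma)\le3L$, Lemma 6.3 proves (6.8).

For each $k<t$, the $k$-step paths that start in the middle interval and leave the union have weight at most $Ctb/L\le L/2$. So $3L^2$ entries of $A^k$, all in the rows of the middle interval, sum to at least $L/2$. Their squares sum to at least $1/12$. The average of $Q_t$ over the middle interval is therefore at least $t/(12L)$. It is also at most $6K$, which completes the proof. ∎

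### 6.4 Proof of Proposition 5.1

We use the notation of Section 5. Lengthening a stretch by one column can only create a last block of size $2$, or increase the size of the last block by one. Downward induction on $m$ shows that the number of sites changes by at most $C$. Hence $1\le N-N'\le CK$. The maximality of $h$ also gives $L\ge cL_2\ge cK^2$.

Transposition reverses all flows and does not affect the argument below, so we only treat $A'$.

Every site carries a flow between $c$ and $1/2$, and the walk stays there for a geometric time whose mean is the inverse of this flow. Apart from these holding times, it never returns to a site while inside a pipe. The time needed to traverse $\ell$ columns therefore has fourth moment at most $C\ell^4$. Moreover, when the walk enters a pipe or a branch fed by a flow $\varphi$, it visits each of its sites $1/\varphi$ times on average.

For a column $a$ of level $m$, let $\kappa(a)=K_m\log K$. For an interval $J$ of columns, let $\lambda(J)=\sum_{a\in J}1/\kappa(a)$. If an initial part of an $m$-stretch meets $k$ blocks, it contains $k$ full gaps, while these blocks have total length at most $Ck\log K$. In every initial part of a half cell, the proportion of columns of level at least $m$ is thus $\lesssim1/(g_2\cdots g_{m-1})$. By the definition of $K_m$ and the mirror symmetry,
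$$[\kappa]_p\lesssim K\quad\text{on every initial or final part of a cell.} \tag{6.9}$$

**Step 1: attenuation in a pipe.** Fix $0<|\omega|\le\pi$, and stop the walk when it leaves its pipe. For an interval $J$ of columns in a cell, let
$$\chi(J)=\max_x\sum_y\big|\mathbb E_x\big[e^{i\omega\zeta}\mathbf 1_{Y_\zeta=y}\big]\big|.$$
Here $x$ ranges over the sites through which the walk can enter $J$, and $\zeta$ is the exit time. We have $\chi\le1$, and $\chi$ is submultiplicative over adjacent intervals. We claim that
$$\chi(J)\le Ce^{-c|\omega|\lambda(J)}. \tag{6.10}$$

For a single column, the geometric holding time gives $\chi\le1-c\omega^2$.

Next consider a bypass of length $\ell$ on a lane of flow $\varphi$. Its main branch has mean duration at most $2r\ell/\varphi$, and its side branch has mean duration at least $4r\ell/\varphi$. The time $Z$ needed to traverse a block of size $\ell$ thus has variance at least $c\ell^2$, whichever lane is used. With $Z'$ an independent copy,
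$$|\mathbb Ee^{i\omega Z}|^2=\mathbb E\cos\omega(Z-Z')\le1-c\omega^2\ell^2+C\omega^4\ell^4.$$
So a block of size $\ell$ has $\chi\le1-c\omega^2\ell^2$ whenever $|\omega|\ell\le c_0$, for a suitable constant $c_0$.

We show by downward induction on $m$ that there are constants $C_m\ge1$ with the following property: if $J$ lies in an $m$-stretch and $|\omega|\lambda(J)\ge C_m$, then $\chi(J)\le1-c$. For such a $J$,
$$|\omega||J|\ge C_mK_m\log K,\qquad\text{and hence}\qquad\omega^2|J|\ge(K_m\log K)^2/L_m. \tag{6.11}$$
If $m=r$ or $|\omega|>c_0/2$, the single-column bound suffices. Otherwise, let $\ell\ge2$ be the largest power of two not exceeding $\min(c_0/|\omega|,\ell^*)$. By the induction hypothesis, we may assume that the part of $J$ in any one block has $|\omega|\lambda\le C$, with $C$ independent of $C_m$.

Divide the stretch into consecutive groups of $\ell$ gap–block pairs. Every complete group contains a block of size exactly $\ell$. Apart from its $\ell$th block, every group has length at most $C\ell g_m\log K$. Let $\nu$ be the number of complete groups contained in $J$; then $J$ meets at most $\nu+2$ groups. There are two cases.

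- Suppose that $\ell<\ell^*$, so that $|\omega|\ell>c_0/2$. If $\nu=0$, then $|\omega|\lambda(J)\le C+C|\omega|\ell g_m/K_m\le C$, which is excluded by taking $C_m$ large. So $J$ contains a block of size $\ell$, and this block has $\chi\le1-c$.
- Suppose that $\ell=\ell^*$. Each whole group then has length at most $C\ell g_m\log K$. For large $C_m$, (6.11) gives $\nu\ge c|J|/(\ell g_m\log K)$. By (6.11) and (5.1), $\nu\omega^2\ell^2\ge cK_m^2L_{m+1}/(g_mL_m)=c$. Again $\chi(J)\le1-c$.

Cutting a general interval, within each half cell, into pieces with $C_2\le|\omega|\lambda\le C_2+\pi$ and a remainder proves (6.10).

**Step 2: collisions in a pipe.** Let $G^0(x,y)=\sum_ke^{i\omega k}\mathbb P_x(Y_k=y)$ for the walk killed on leaving its pipe. By the Markov property, $|G^0(x,y)|\le C\chi(J)$, where $J$ consists of the columns strictly between $x$ and $y$. Integrate (6.10) and use $1/\lambda(J)\le|J|^{-2}\sum_{a\in J}\kappa(a)$. For $x$ in column $a$, this gives
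$$\Gamma(x):=\int_{-\pi}^\pi\|G^0(x,\cdot)\|^2\,\mathrm d\omega\le C+C\sum_{a'\ne a}\frac{\kappa(a')}{|a-a'|},$$
where $a'$ ranges over the cell. By (6.9) and Young's convolution inequality, $[\Gamma]_p\lesssim K$. By (6.9) and a dyadic summation, $\Gamma\lesssim K$ in the end columns of the cell.

Let $\psi(\omega)$ be the characteristic function of the traversal time of a pipe. A cell has $\lambda\gtrsim L/K$. So there is $\bar K$, with $K\le\bar K\lesssim K$, such that $|\psi|\le1/2$ for $\omega_1\le|\omega|\le\pi$, where $\omega_1=\bar K/L\le\pi/2$. For integers $k$, the inequality $1-\cos kx\le k^2(1-\cos x)$ gives $1-|\psi(k\omega)|^2\le k^2(1-|\psi(\omega)|^2)$. Taking $k=\lceil\omega_1/|\omega|\rceil$, we obtain
$$1-|\psi(\omega)|^2\ge c\,\omega^2/\omega_1^2,\qquad|\omega|\le\omega_1. \tag{6.12}$$

For real $|\alpha|<1$, the nonnegative function
$$\frac{1-\alpha^2|\psi|^2}{|1-\alpha\psi|^2}=1+2\,\mathrm{Re}\sum_{k\ge1}\alpha^k\psi^k$$
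has no Fourier mode of order $0<|j|<L$, because a traversal takes at least $L$ steps. Its mean against any translate of the Fejér kernel of order $L$ is therefore $1$. On every interval $\mathcal I$ of length $1/L$, it follows that
$$\int_{\mathcal I}\frac{1-\alpha^2|\psi|^2}{|1-\alpha\psi|^2}\,\mathrm d\omega\le\frac CL. \tag{6.13}$$
Fatou's lemma extends this to $|\alpha|=1$.

**Step 3: the whole network.** The successive junctions form a reflecting simple random walk on $\{0,\dots,n\}$. Its eigenvalues are $\alpha_l=\cos(\pi l/n)$, $0\le l\le n$. Its cosine eigenvectors $v_l$, orthonormal for the degree measure, satisfy $v_l^2\le1/n$ and $v_0^2=1/(2n)$.

Let $G=(\mathrm{Id}-e^{i\omega}A')^{-1}$. Suppose that the pipe of $x$ ends at junction $j$, and let $\psi_x$ be the characteristic function of the time needed to get there. Suppose that the pipe of $y$ starts at junction $j'$, with entrance $y_0$. Summing over the number of complete traversals gives
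$$G(x,y)=G^0(x,y)+\psi_x\,G^0(y_0,y)\sum_{l=0}^n\frac{v_l(j)v_l(j')}{1-\alpha_l\psi}. \tag{6.14}$$
By Parseval's identity, $2\pi s(x)$ is the integral of the squared distance from $G(x,\cdot)$ to the constant vectors. The first term of (6.14) contributes at most $C\Gamma(x)$. The other terms are mutually orthogonal, and the $l$th has squared norm at most
$$\frac{\Theta}{n|1-\alpha_l\psi|^2},\qquad\text{where }\Theta=\|G^0(y_0,\cdot)\|^2\le CL.$$
We consider three ranges of frequencies, with $c_1$ a small constant.

*The range $|\omega|\ge\omega_1$.* Here $|\psi|\le1/2$, and the contribution is at most $C\Gamma(y_0)\lesssim K$.

*The range $c_1/L\le|\omega|\le\omega_1$.* By (6.12) and (6.13), each of the $\mathrm O(\log N)$ dyadic pieces $\Omega\le|\omega|\le2\Omega$ of this range contributes at most
$$\frac{CL\Omega}n\sum_{l=0}^n\frac1{\sin^2(\pi l/n)+\Omega^2/\omega_1^2}\le CL\Omega\Big(\frac{\omega_1}\Omega+\frac{\omega_1^2}{n\Omega^2}\Big)\le C\Big(\bar K+\frac{\bar K^2}n\Big)\lesssim K.$$

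*The range $|\omega|\le c_1/L$.* By (6.13), the terms $0<l<n$ contribute at most $\frac Cn\sum_{0<l<n}\sin^{-2}(\pi l/n)\le Cn$. The moment bounds on the traversal time give
$$|1+\psi|\ge1,\qquad|1-\psi|\ge c|\omega|L,\qquad G^0(y_0,y)=2+\mathrm O(|\omega|L).$$
So the term $l=n$ has entries $\mathrm O(1/n)$, and the term $l=0$ differs from a constant vector by entries $\mathrm O(1/n)$. As $N'\le rnL$, these two terms contribute $\mathrm O(1/n)$.

Altogether, $s(x)\lesssim\Gamma(x)+K$. The bounds on $\Gamma$ in Step 2 complete the proof. ∎

### 6.5 Proof of Theorem 3.2 and of the lower bound in Theorem 3.1

**Lower bound in Theorem 3.2.** By Section 6.3, there is $t\gtrsim N^{d/(d-1)}$ such that $\tau_{t,p}(A)\le1/2$ for all $A\in\mathscr A_{N,r}$. Then (2.2) gives $\mathscr S_p(A)\ge t$.

**Upper bound in Theorem 3.2.** Let $A''$ be the tridiagonal bistochastic matrix on $N''$ sites whose off-diagonal entries are $1/4$. Its eigenvalues are $\cos^2(\pi l/(2N''))$, $0\le l<N''$, and its unit eigenvectors have squared entries at most $2/N''$. Hence $s\le CN''$. Taking $N''=N$ settles the case $r=1$.

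For $r\ge2$, take $N''=N-N'\le CK$ and $B=A'\oplus A''$. Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each of the two parts. Let $s_0$ and $s_0^*$ be the functions $s$ of $B$ and $B^\top$, computed within each part. Denote by $v$ the last site of the first part and by $v'$ the first site of the second. Set
$$\Sigma=\sum_{x\in\{v,v'\}}\big(s_0(x)+s_0^*(x)\big),\qquad\varepsilon=\frac1{4+4\Sigma},\qquad\xi=\mathbf 1_v-\mathbf 1_{v'}.$$
The matrix $A=B-\varepsilon\xi\xi^\top$ belongs to $\mathscr A_{N,r}$ and is irreducible and aperiodic. We show that its function $s$ satisfies
$$s(x)\le C\big(s_0(x)+1+\Sigma\big). \tag{6.15}$$

For $z=e^{i\omega}\ne1$, write
$$G=(\mathrm{Id}-zB)^{-1}=\tilde G+\frac\Pi{1-z},\qquad\tilde G=\sum_{k\ge0}z^k(B^k-\Pi).$$
Factoring $B^k-\Pi=(B^{\lceil k/2\rceil}-\Pi)(B^{\lfloor k/2\rfloor}-\Pi)$ gives $|\tilde G(x,y)|\le2\sqrt{s_0(x)s_0^*(y)}$. Consequently,
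$$\varepsilon|\xi^\top\tilde G\xi|\le\frac14,\qquad\varepsilon|(\tilde G\xi)(x)|\le\sqrt{\varepsilon s_0(x)}.$$

Put $\alpha=\xi^\top\Pi\xi\le2$, $a_x=(\Pi\xi)(x)/\alpha\in[-1,1]$ and $y=\varepsilon\alpha z/(1-z)$. By the Sherman–Morrison formula, row $x$ of $(\mathrm{Id}-zA)^{-1}$ is $G(x,\cdot)-b_x\xi^\top G$, where
$$b_x=\frac{\varepsilon z(\tilde G\xi)(x)+a_xy}{1+\varepsilon z\xi^\top\tilde G\xi+y}.$$
Since $\mathrm{Re}\,y=-\varepsilon\alpha/2\ge-1/4$, the denominator has real part at least $1/2$ and modulus at least $c(1+|y|)$. Therefore
$$|b_x-a_x|\le C\,\frac{1+\sqrt{\varepsilon s_0(x)}}{1+|y|}.$$
Moreover, $\Pi(x,\cdot)-a_x\xi^\top\Pi=\mathbf 1^\top/N$. Up to a constant vector, the row in question thus equals
$$\tilde G(x,\cdot)-b_x\xi^\top\tilde G-\frac{b_x-a_x}{1-z}\,\xi^\top\Pi.$$
Parseval's identity gives
$$s(x)\le Cs_0(x)+C\big(1+\varepsilon s_0(x)\big)\Big(\Sigma+\int_{-\pi}^\pi\frac{\alpha\,\mathrm d\omega}{(|1-z|+\varepsilon\alpha)^2}\Big).$$
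The integral is at most $C/\varepsilon$, which proves (6.15). Together with Proposition 5.1, this yields $\mathscr S_p(A)\lesssim NK=N^{d/(d-1)}$.

**Lower bound in Theorem 3.1.** Let $N_1=\min(N,\lceil t^{1-1/d}\rceil)$. Divide the line into intervals of between $N_1$ and $2N_1$ agents, and use the matrix just constructed on each interval. Applying $Q_t\le t/N_1+s$ within each interval, we get
$$[Q_t]_p\le\frac t{N_1}+C(\log t)^CN_1^{1/(d-1)}\le C(\log t)^C\frac t{N_1}.$$
Hence $\tau_{t,p}\ge c(\log t)^{-C}N_1/N$, as required. ∎
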